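\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf {\em #1}:}}
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Small Auxiliary Alphabets in Canonical Inner Bounds:\\
The Exact Worst-Case Distortion Loss at High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana showed that auxiliary alphabets no larger than the source alphabets generate the convexified canonical (Berger-Tung) inner bound. We study what is lost by going below that size. Consider $M$ lossy encoders, decoder side information, distortions in $[0,1]$, and time sharing. Hold every individual rate fixed, and allow $K$ letters per auxiliary variable, where the sum rate is at most $\delta\ln K$. As all rates grow, the worst-case increase in distortion over finite sources converges to an explicit function $\Phi_M(\delta)$, built from a Laguerre polynomial, which behaves as $\delta\ln^{M-1}(1/\delta)/(M-1)!$ for small $\delta$. For $\delta=e^{-x\sqrt M}$, the worst case over rates above any fixed positive level tends to $e^{-x^2/4}$ as $M\to\infty$. The lower bound comes from an explicit source with widely separated rates, in which a shortage of letters at one encoder propagates through all the others.
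\end{abstract}

\section{Introduction}

An inner bound in multiterminal source coding is a union over test channels, and it can be evaluated only after the output alphabets of those channels have been limited. For the canonical inner bound, which includes the Wyner-Ziv \cite{WZ} and Berger-Tung \cite{BT} regions, Jana \cite{Jana} proved that $|\Z_k|\le|\X_k|$ suffices at every extreme point, whatever the number $M$ of encoders. Here $\X_k$ and $\Z_k$ are the alphabets of the $k$th source and of its auxiliary variable. Lossless coding shows that no smaller function of $|\X_k|$ works in general. However, lossless coding may operate at a rate close to $\ln|\X_k|$, whereas a lossy code often operates far below it. One would then hope for an alphabet size governed by the rate. In this paper, we shall find how far such an improvement can go, by computing the worst-case price of small auxiliary alphabets.

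Earlier work has mostly sought exact bounds in terms of the source alphabet. Jana's result extends those of Gu and Effros \cite{GE} and of Gu, Jana and Effros \cite{GJE}. For the information bottleneck without time sharing, $|\X|+1$ letters can be necessary if $|\X|\ge3$ \cite{BAC}, while two suffice if $|\X|=2$ \cite{TC}. Closest to our question, Hirche and Winter \cite{HW} approximated the information bottleneck function with an alphabet whose size depends on the target alphabet rather than the source alphabet. Their setting has a single auxiliary variable. One-shot coding theorems \cite{BR,LA} are also related. They give codes whose message length is of the order of the information rate divided by the error probability, irrespective of the alphabets. Yet such a length bound certifies only the inflated rate, and a cardinality bound has to preserve the original one.

We shall require each of the $M$ rates to be preserved. Let the distortions lie in $[0,1]$, allow time sharing and decoder side information, and let the sum rate be at most $\delta\ln K$, where $K$ limits the auxiliary alphabets. We show that, in the limit of high rates, the largest possible increase in distortion is exactly $\delta$ for one encoder, exactly $\delta(1+\ln(1/\delta))$ for two, and an explicit Laguerre expression $\Phi_M(\delta)$ in general. The growth with $M$ has a simple cause. An encoder that is short of letters is sometimes not decoded. On that event, the next encoder loses its binning gain. To stay within its rate it must shorten its own description, so it fails more often, and the burden passes down the decoding order. We construct a source for which no choice of test channels avoids this cascade. The construction uses side information and widely separated rates. We then prove a matching upper bound for all sources, by combining the Poisson matching lemma of Li and Anantharam \cite{LA} with a time sharing of hash lengths.

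\section{Canonical Inner Bound with Restricted Alphabets}
\label{sec:def}

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\|R\|=\sum_kR_k$. A scalar added to a vector is added to each component. A {\em problem} consists of jointly distributed sources $X_{[M]}$, side information $S$ and target $V$, together with distortion measures $d_l:\mathcal V\times\hat{\mathcal V}_l\to[0,1]$, $1\le l\le L$. All alphabets are finite. Every encoder is lossy, which is the case $J=0$ of \cite{Jana}.

\begin{definition}
The set $\A_1^*$ consists of the vectors $(R,D)\in\mathbb R^{M+L}$ for which there are finite-valued $Z_{[M]}$, generated from $X_{[M]}$ by a product channel $\prod_kq_k(z_k|x_k)$, and mappings $\psi_l$, such that
\begin{align}
\sum_{i\in I}R_i&\ge I(X_I;Z_I|Z_{I^c},S),\qquad \emptyset\ne I\subseteq[M],\label{eq:rate}\\
D_l&\ge \E\, d_l(V,\psi_l(Z_{[M]},S)),\qquad 1\le l\le L.\label{eq:dist}
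\end{align}
Its convex hull is denoted by $\A$. The convex hull of the vectors obtainable with $|\Z_k|\le K$ for every $k$ is denoted by $\A_K$.
\end{definition}

In this notation, the result of \cite{Jana} gives $\A_K=\A$ for $K\ge\max_k|\X_k|$. For smaller $K$, we measure the discrepancy along the distortion axes.

\begin{definition}
For $0<\delta<1$ and $r>0$, the worst-case distortion loss is
$$\Delta_M(\delta,r)=\sup\ \inf\{\epsilon\ge0:(R,D+\epsilon)\in\A_K\}.$$
The supremum is over all problems with $M$ sources, all $(R,D)\in\A$ with $\min_kR_k\ge r$, and all integers $K$ with $\ln K\ge\|R\|/\delta$.
\end{definition}

To state the answer, let $P_n(\theta)=\sum_{j=0}^n\binom nj\theta^j/j!$ be the $n$th Laguerre polynomial evaluated at $-\theta$. Put $h_1=1$, and $h_k(\theta)=e^\theta P_{k-2}(\theta)$ for $k\ge2$. Pascal's rule gives $P_n'=P_{n-1}'+P_{n-1}$, whence $h_k'=h_{k-1}'+h_k$. Since all these functions equal one at the origin,
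\begin{equation}
P_n(\theta)=P_{n-1}(\theta)+\int_0^\theta P_{n-1},\qquad
h_k(\theta)=h_{k-1}(\theta)+\int_0^\theta h_k
\label{eq:rec}
\end{equation}
for $n\ge1$ and $k\ge2$. Define
\begin{equation}
\Phi_M(\delta)=\int_0^\infty e^{-\theta}\min\{1,\delta h_M(\theta)\}\,d\theta,\qquad\delta\ge0.
\label{eq:Phi}
\end{equation}
This function is continuous, nondecreasing and concave, and it equals one for $\delta\ge1$.

\begin{theorem}
\label{th:main}
\begin{enumerate}
\item[(a)] For all $M\ge1$, $0<\delta<1$ and $r>0$, we have $\Delta_M(\delta,r)\ge\Phi_M(\delta)$.
\item[(b)] For all $M\ge1$ and $0<\delta<1$, we have $\lim_{r\to\infty}\Delta_M(\delta,r)=\Phi_M(\delta)$.
\item[(c)] For all $r>0$ and $x>0$, we have $\lim_{M\to\infty}\Delta_M(e^{-x\sqrt M},r)=e^{-x^2/4}$.
\end{enumerate}
\end{theorem}

For example, if $\ln K$ is one hundred times the sum rate, then the high-rate worst-case losses for one, two and three encoders are about $0.010$, $0.056$ and $0.124$. Conversely, fix a tolerance $0<\epsilon<1$. By Theorem~\ref{th:main} and Lemma~\ref{le:asym}, the critical value of $\ln K/\|R\|$ at high rates is
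$$\frac{(1+o(1))\ln^{M-1}(1/\epsilon)}{(M-1)!\;\epsilon}\quad(\epsilon\to0,\ M\text{ fixed}),\qquad
e^{(2+o(1))\sqrt{M\ln(1/\epsilon)}}\quad(M\to\infty,\ \epsilon\text{ fixed}).$$

\begin{remark}
We do not determine $\Delta_M(\delta,r)$ when both $M$ and $r$ are fixed. Nor do we determine the worst case within narrower classes, such as equal rates or constant $S$. Our upper bound applies to those classes, but our lower bound does not.
\end{remark}

We shall use the orthant decomposition of \cite{Jana}. For fixed test channels, the right-hand side of (\ref{eq:rate}) equals $H(Z_{[M]}|S)-H(Z_{I^c}|S)-\sum_{i\in I}H(Z_i|X_i)$, which is supermodular in $I$ and vanishes at $\emptyset$. Hence, by Edmonds' greedy theorem \cite{Edmonds}, a vector $R$ satisfies (\ref{eq:rate}) if and only if it dominates a convex combination of the vector
\begin{equation}
\rho_k=I(X_k;Z_k|Z_{[k-1]},S),\qquad 1\le k\le M,
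\label{eq:corner}
\end{equation}
and its analogues for the other orderings of $[M]$. This form of the decomposition needs no nondegeneracy assumption. Such a vector $\rho$, together with distortions satisfying (\ref{eq:dist}), will be called a {\em corner point}. The same expression shows that the right-hand side of (\ref{eq:rate}) for $I=\{k,\dots,M\}$ is $\rho_k+\dots+\rho_M$.

The rest of the paper proves Theorem~\ref{th:main}. In Sec.~\ref{sec:lower}, we construct the extremal source. In Sec.~\ref{sec:upper}, we reduce the alphabets of an arbitrary problem, one corner point at a time. The two bounds are compared in Sec.~\ref{sec:match}.

\section{Distortion Loss: Lower Bound}
\label{sec:lower}

We shall prove more than Theorem~\ref{th:main}(a) requires. The full loss appears as soon as a single auxiliary alphabet is reduced from $|\X|$ to a smaller power of $|\X|$.

\begin{theorem}
\label{th:lower}
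Fix $M\ge1$ and $0<\delta<1$. For every large integer $B$, there exist a problem with $M$ sources on a common alphabet $\X$, side information and one Hamming distortion measure, and a point $(R,D)\in\A$, with the following properties as $B\to\infty$.
\begin{enumerate}
\item[(i)] $D\to0$, $\min_kR_k\to\infty$, and $\|R\|/\ln|\X|\to\delta$.
\item[(ii)] Fix $0<\lambda<1$. Let $(R',D')$ be a convex combination of points of $\A_1^*$ obtained with $|\Z_1|\le|\X|^\lambda$, the other auxiliary alphabets being unrestricted. If $R_k'\le(1+o(1))R_k$ for every $k$, then $\liminf D'\ge\Phi_M(\delta)$.
\end{enumerate}
\end{theorem}

\subsection{An Extremal Inequality}

Let $M\ge2$. Put $u_k=\delta h_k$, and $g_k(\theta)=\int_0^\theta u_k$ for $k\ge2$. By (\ref{eq:rec}),
\begin{equation}
u_k=\delta+g_2+\dots+g_k.
\label{eq:ug}
\end{equation}
Let $\theta^*>0$ solve $u_M(\theta^*)=1$, that is, $e^{-\theta^*}=\delta P_{M-2}(\theta^*)$. Then (\ref{eq:Phi}) and (\ref{eq:rec}) give
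\begin{equation}
\Phi_M(\delta)=\delta\int_0^{\theta^*}P_{M-2}+e^{-\theta^*}=\delta P_{M-1}(\theta^*).
\label{eq:closed}
\end{equation}
On $[0,\theta^*]$, define $b_k(\theta)=P_{M-k}(\theta^*-\theta)$ for $1\le k\le M$, and $t_k=b_{k-1}-b_k$ for $2\le k\le M$. Again by (\ref{eq:rec}),
\begin{equation}
b_k=1+\sum_{m>k}t_m,\qquad t_k'=-b_k,\qquad t_k(\theta^*)=0.
\label{eq:bt}
\end{equation}
In particular, each $t_k$ is nonnegative and strictly decreasing.

\begin{lemma}
\label{le:ext}
For $\theta_2,\dots,\theta_M\in[0,\theta^*]$, put $U_k=\delta+\sum_{j=2}^kg_j(\theta_j)$. Then
$$\Lambda(\theta_2,\dots,\theta_M):=U_M+\sum_{k=2}^M\left(U_k\,t_k(\theta_k)-\int_0^{\theta_k}t_ku_k\right)\ \ge\ \Phi_M(\delta).$$
\end{lemma}

\pf{Proof} Using $g_k'=u_k$ and (\ref{eq:bt}), we find
$$\frac{\partial\Lambda}{\partial\theta_k}=u_k(\theta_k)\Big(1+\sum_{m>k}t_m(\theta_m)\Big)-U_k\,b_k(\theta_k).$$
Suppose $\theta_k$ is a largest coordinate. Since each $t_m$ decreases, the factor in parentheses is at least $b_k(\theta_k)$. Since each $g_j$ increases, (\ref{eq:ug}) gives $U_k\le u_k(\theta_k)$. So the derivative is nonnegative. Consequently, $\Lambda(\min\{\theta_2,x\},\dots,\min\{\theta_M,x\})$ is nondecreasing in $x\in[0,\theta^*]$, because only largest coordinates move with $x$. At $x=0$, it equals $\delta b_1(0)=\delta P_{M-1}(\theta^*)$. Now apply (\ref{eq:closed}). \done

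In the application, $U_k$ will be the probability that one of the first $k$ encoders fails, and the $k$th summand will measure the excess rate of encoder $k$.

\subsection{Construction of the Source}

First draw a state $(\kappa,\tau)$, whose law does not depend on $B$. With probability $\delta$, let $(\kappa,\tau)=(1,1)$. For $2\le k\le M$ and $\theta\in[0,\theta^*]$, let $(\kappa,\tau)=(k,t_k(\theta))$ with probability $u_k(\theta)\,d\theta$. By (\ref{eq:ug}), the total mass is $u_M(\theta^*)=1$. If $M=1$, we instead assign the remaining mass $1-\delta$ to the state $(1,0)$. Put
$$\alpha_k=\E[\tau\one\{\kappa=k\}]>0,\qquad B_k=B^{M+1-k},\qquad N=\lceil e^{B_\kappa\tau}\rceil,$$
and note that $\alpha_1=\delta$.

Let $\X$ be the field with $2^{\lceil B_1/\ln2\rceil}$ elements, listed in a fixed order. Since $\tau$ is bounded, $N\le|\X|$ for large $B$. Given the state, draw the following independently: $V$ uniform on the first $N$ elements of $\X$; offsets $a_1',\dots,a_M'$ uniform on $\X$; and slopes $a_\kappa,\dots,a_M$ uniform on $\X$. Set $a_k=0$ for $k<\kappa$, and define
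\begin{equation}
X_k=a_kV+a_k',\qquad S=(\kappa,N,a_{[M]},a'_{[M]}).
\label{eq:source}
\end{equation}
The decoder estimates $V$ under Hamming distortion. Because of the offsets, $X_1,\dots,X_M$ are independent and uniform, and are jointly independent of the state.

Now take $Z_k=X_k$ for all $k$. The variables $X_k$ with $k<\kappa$ are determined by $S$. Further, $(S,X_\kappa)$ determines $V$, and hence every $X_k$, unless $a_\kappa=0$, which has probability $1/|\X|$. Therefore
$$H(X_k|X_{[k-1]},S)\le\E[\one\{\kappa=k\}\ln N]+\frac{\ln|\X|}{|\X|}\le\alpha_kB_k+2.$$
By (\ref{eq:corner}), the point with $R_k=\alpha_kB_k+2$ and $D=1/|\X|$ lies in $\A$. It satisfies Theorem~\ref{th:lower}(i).

\subsection{Arbitrary Test Channels}

Given $S$, equation (\ref{eq:source}) describes a codebook for the message $V$, and the test channels act as a noisy channel. We therefore need two standard random coding estimates. The second is the information-spectrum converse, as in \cite{VH}.

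\begin{lemma}
\label{le:code}
Let $\xi=(\xi(1),\dots,\xi(N))$ be pairwise independent and identically distributed inputs of a finite channel $q$. Let $V$ be uniform on $[N]$ and independent of $\xi$, and let $Z$ be the output for the input $\xi(V)$. Denote the law of $Z$ by $p$, and put $\imath=\ln\big(q(Z|\xi(V))/p(Z)\big)$. Then
\begin{equation}
\big|I(V;Z|\xi)-\E\min\{\imath,\ln N\}\big|\le1.
\label{eq:code1}
\end{equation}
Moreover, for $y>0$, every possibly randomized estimate $\hat V$ based on $(\xi,Z)$ satisfies
\begin{equation}
\Pr(\hat V\ne V)\ge\Pr(\imath\le\ln N-y)-e^{-y}.
\label{eq:code2}
\end{equation}
\end{lemma}

\pf{Proof} Let $p(z|\xi)=N^{-1}\sum_vq(z|\xi(v))$ and $\jmath=\ln\big(q(Z|\xi(V))/p(Z|\xi)\big)$, so that $\E\jmath=I(V;Z|\xi)$. By pairwise independence,
$$\E[e^{-\jmath}\,|\,V,\xi(V),Z]\le N^{-1}+e^{-\imath}\le2e^{-\min\{\imath,\ln N\}}.$$
Jensen's inequality gives $\E\jmath\ge\E\min\{\imath,\ln N\}-\ln2$. In the other direction, $\jmath\le\ln N$ implies $\jmath\le\min\{\imath,\ln N\}+(\jmath-\imath)^+$, and $\E(\jmath-\imath)^+\le\E[p(Z)/p(Z|\xi)]\le1$. This proves (\ref{eq:code1}).

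Next, fix $\xi$ and a deterministic estimate. Each output $z$ contributes at most $N^{-1}\cdot Ne^{-y}p(z)$ to the probability of $\{\hat V=V,\ \imath\le\ln N-y\}$. Summing over $z$ and averaging gives (\ref{eq:code2}). \done

Let $(R',D')$ be as in Theorem~\ref{th:lower}(ii). Represent the convex combination by a finite time-sharing variable $Q$, independent of everything in the construction, and define
$$\imath_k=\ln\frac{q_k(Z_k|X_k,Q)}{p(Z_k|Q)},\qquad T_k=\max\{\imath_k,0\}.$$
The vector $T_{[M]}$ is independent of the state $(\kappa,\tau)$. The next lemma shows that $T_k$ behaves like a random description length, chosen without knowledge of the state.

\begin{lemma}
\label{le:red}
For $1\le k\le M$,
\begin{equation}
\E\Big[\one\{\kappa\le k\}\min\Big\{T_k,\Big(B_\kappa\tau-\sum_{i=\kappa}^{k-1}T_i\Big)^+\Big\}\Big]\le(\alpha_k+o(1))B_k.
\label{eq:red1}
\end{equation}
Further,
\begin{gather}
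D'\ge\Pr\Big(\sum_{i=\kappa}^MT_i\le B_\kappa\tau-\sqrt B\Big)-e^{-\sqrt B},\label{eq:red2}\\
\Pr\big(T_1>\lambda\ln|\X|+\sqrt B\big)\le e^{-\sqrt B}.\label{eq:red3}
\end{gather}
\end{lemma}

\pf{Proof} Condition on $Q$ and the state. The outputs $Z_i$ with $i<\kappa$ have inputs determined by $S$. Given $S$, they are therefore independent of $V$ and of the other outputs. For $k\ge\kappa$, the words $\xi(v)=(a_iv+a_i')_{i=\kappa}^k$ are uniform and pairwise independent, and the law of $(V,Z_\kappa,\dots,Z_k)$ given $S$ depends only on these words. So Lemma~\ref{le:code} applies, with $\imath=\imath_\kappa+\dots+\imath_k$. We have $0\le\E(T_i-\imath_i)\le\E e^{-\imath_i}\le1$ and $0\le\ln N-B_\kappa\tau\le1$. Hence (\ref{eq:code1}) gives
$$\Big|I(V;Z_{[k]}|S,Q)-\E\Big[\one\{\kappa\le k\}\min\Big\{B_\kappa\tau,\sum_{i=\kappa}^kT_i\Big\}\Big]\Big|\le M+2.$$
Subtract the corresponding estimate for $k-1$. It follows that the left-hand side of (\ref{eq:red1}) is within $2M+4$ of
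$$I(V;Z_k|Z_{[k-1]},S,Q)=I(X_k;Z_k|Z_{[k-1]},S,Q).$$
By (\ref{eq:rate}) with $I=\{k,\dots,M\}$, averaged over $Q$, this is at most $\sum_{i\ge k}R_i'\le(\alpha_k+o(1))B_k$. This proves (\ref{eq:red1}).

Inequality (\ref{eq:red2}) follows from (\ref{eq:code2}) with $k=M$ and $y=\sqrt B$. Finally, $T_1\le-\ln p(Z_1|Q)$, and, given $Q$, the letters of probability below $|\X|^{-\lambda}e^{-\sqrt B}$ have total probability at most $e^{-\sqrt B}$. This gives (\ref{eq:red3}). \done

\subsection{Passage to the Limit}

\pf{Proof of Theorem \ref{th:lower}} Only (ii) remains. Pass to a subsequence along which $D'$ tends to its lower limit and $(T_k/B_k)_{k\le M}$ converges in law on the compact space $[0,\infty]^M$. Lemma~\ref{le:red} involves only the law of $T_{[M]}$ and the independent state. Hence, by Skorokhod's representation theorem, we may assume that $T_k/B_k\to y_k$ almost surely, with the whole sequence independent of $(\kappa,\tau)$. Define
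$$U_k=\Pr(\kappa\le k,\ \tau>y_\kappa\,|\,y_{[M]}).$$
By (\ref{eq:red3}), $y_1\le\lambda<1$ almost surely, and so $U_k\ge U_1=\delta$.

Let $k\ge2$, and assume inductively that $y_1,\dots,y_{k-1}$ are almost surely finite. On the event $\{\kappa<k,\ \tau>y_\kappa\}$, we have
$$\frac1{B_\kappa}\Big(B_\kappa\tau-\sum_{i=\kappa}^{k-1}T_i\Big)\to\tau-y_\kappa>0,\qquad \frac{B_\kappa}{B_k}\to\infty.$$
On this event, the minimum in (\ref{eq:red1}), divided by $B_k$, therefore tends to $y_k$. On $\{\kappa=k\}$, it tends to $\min\{y_k,\tau\}$. Fatou's lemma yields
\begin{equation}
\E[U_{k-1}y_k]+\E[\one\{\kappa=k\}\min\{y_k,\tau\}]\le\alpha_k.
\label{eq:fatou}
\end{equation}
Since $U_{k-1}\ge\delta$, the variable $y_k$ is almost surely finite, which completes the induction. All $y_k$ being finite, the event in (\ref{eq:red2}) eventually occurs whenever $\tau>y_\kappa$. Thus
\begin{equation}
\liminf D'\ge\E U_M.
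\label{eq:DU}
\end{equation}
For $M=1$, the right-hand side is $\delta=\Phi_1(\delta)$, as required.

For $2\le k\le M$, define $\theta_k\in[0,\theta^*]$ by $t_k(\theta_k)=\min\{y_k,t_k(0)\}$. Then $t_k(\theta)>y_k$ exactly when $\theta<\theta_k$. Hence $U_k=U_{k-1}+g_k(\theta_k)$, in agreement with the notation of Lemma~\ref{le:ext}, and
$$\E[\one\{\kappa=k\}\min\{y_k,\tau\}\,|\,y_{[M]}]=g_k(\theta_k)t_k(\theta_k)+\alpha_k-\int_0^{\theta_k}t_ku_k.$$
Substituting in (\ref{eq:fatou}), and using $y_k\ge t_k(\theta_k)$, we obtain
$$\E\Big[U_k\,t_k(\theta_k)-\int_0^{\theta_k}t_ku_k\Big]\le0.$$
Therefore $\E U_M\ge\E\Lambda(\theta_2,\dots,\theta_M)\ge\Phi_M(\delta)$ by Lemma~\ref{le:ext}. Together with (\ref{eq:DU}), this proves (ii). \done

\section{Distortion Loss: Upper Bound}
\label{sec:upper}

We next give an explicit bound that holds for every problem and at all rates.

\begin{theorem}
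\label{th:upper}
Let $0<\eta\le1/2$ and $\gamma,\delta\in(0,1]$, and put $c=\frac8\eta\ln\frac{4M}{\eta\delta}$. For any problem with $M$ sources, if $(R,D)\in\A$ and $\ln K>\|R\|/\delta+c+2$, then
$$\Big((1+\eta)R+8\eta+3c\gamma,\ \ D+\Phi_M\big((1+\eta)\delta/\gamma\big)\Big)\in\A_K.$$
\end{theorem}

We shall use the fact that the mean of a bounded random vector with values in a convex subset of Euclidean space belongs to that subset. Thus $\A_K$ is closed under time sharing over a continuous variable.

\subsection{Fixed Hash Lengths}

Fix a corner point $(\rho,D)$, and relabel the encoders so that (\ref{eq:corner}) holds. Put
$$Y_k=(S,Z_{[k-1]}),\qquad\iota_k=\ln\frac{q_k(Z_k|X_k)}{p(Z_k|Y_k)}.$$
Then $\E\iota_k=\rho_k$ and $\E e^{-\iota_k}\le1$. For any event $A$, integrating $\iota_k\ge1-e^{-\iota_k}$ over $A^c$ gives $\E[\iota_k\one_{A^c}]\ge-\Pr(A)$, that is,
\begin{equation}
\E[\iota_k\one_A]\le\rho_k+\Pr(A).
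\label{eq:event}
\end{equation}
We shall replace $Z_k$ by a hash of about $\ell_k+c$ nats.

\begin{lemma}
\label{le:hash}
Let $\ell_1,\dots,\ell_M\ge0$ satisfy $\lceil e^{\ell_k+c}\rceil\le K$. Put $\epsilon_0=0$, and $\epsilon_k=\eta\delta+\sum_{j\le k}\Pr(\iota_j>\ell_j)$ for $k\ge1$. Then $\A_K$ contains the point with distortions $D+\epsilon_M$ and rates
\begin{equation}
(1+\eta)\big[\E\min\{\iota_k,\ell_k\}+\epsilon_{k-1}\ell_k\big]+8\eta+2c\,\epsilon_k,\qquad1\le k\le M.
\label{eq:hash}
\end{equation}
\end{lemma}

The proof is deferred to Appendix~\ref{sec:app}. The term $\epsilon_{k-1}\ell_k$ accounts for the cascade: after an earlier failure, encoder $k$ is charged for its entire hash.

\subsection{Time Sharing of Hash Lengths}

We now randomize the lengths so that, on average, the saving from truncation pays for this extra term.

\begin{lemma}
\label{le:share}
Suppose $\ln K>c+2$, and put $\delta_0=\eta\delta+\|\rho\|/(\ln K-c-2)$. Then
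$$\big((1+\eta)\rho+8\eta+3c\gamma,\ D+\Phi_M(\delta_0/\gamma)\big)\in\A_K.$$
\end{lemma}

\pf{Proof} Constant auxiliary variables give zero rates and distortions at most one. This settles the case $\delta_0\ge\gamma$, so assume $\delta_0<\gamma$. In this proof, let $u_k=\delta_0h_k$, and $g_k(\theta)=\int_0^\theta u_k$ for $k\ge2$. As before, $u_k=\delta_0+g_2+\dots+g_k$. Let $\theta^*=\sup\{\theta:u_M(\theta)<\gamma\}$, which is finite unless $M=1$.

Put $\ell^*=\ln K-c-1$. Every length $\ell_k\le\ell^*$ is permitted in Lemma~\ref{le:hash}, and (\ref{eq:event}) gives $\Pr(\iota_k>\ell^*)\le\rho_k/(\ell^*-1)$. For $0\le g\le1$, define
$$\chi_k(g)=\min\{t\ge0:\Pr(\iota_k>t)\le g\},\qquad\Gamma_k(g)=\int_0^g\chi_k.$$
Thus $\chi_k$ is the nonincreasing rearrangement of $\max\{\iota_k,0\}$, and
\begin{equation}
\E\min\{\iota_k,\chi_k(g)\}=\rho_k-\Gamma_k(g)+g\chi_k(g),\qquad\Gamma_k(g)\le\rho_k+g.
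\label{eq:quant}
\end{equation}
The inequality follows from (\ref{eq:event}), because $\Gamma_k(g)=\E[\iota_k\one_A]$ for a possibly randomized event $A$ of probability at most $g$.

Draw one time-sharing variable $\theta\ge0$ with density $e^{-\theta}$. If $\theta\ge\theta^*$, use constant auxiliary variables. Otherwise, apply Lemma~\ref{le:hash} with
$$\ell_1=\ell^*,\qquad\ell_k=\min\{\ell^*,\chi_k(g_k(\theta))\},\quad2\le k\le M.$$
For this choice, $\epsilon_k\le\delta_0+g_2(\theta)+\dots+g_k(\theta)=u_k(\theta)\le\gamma$. The average increase in distortion is therefore at most
$$\int_0^{\theta^*}e^{-\theta}u_M(\theta)\,d\theta+e^{-\theta^*}\le\Phi_M(\delta_0/\gamma).$$

It remains to average the bracket in (\ref{eq:hash}). For $k=1$, it is at most $\rho_1$. For $k\ge2$, it does not decrease when $\ell_k$ is replaced by $\chi_k(g_k(\theta))$ and $\epsilon_{k-1}$ by $u_{k-1}(\theta)$. By (\ref{eq:quant}) and $u_{k-1}+g_k=u_k=g_k'$, it is then at most
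$$\rho_k+g_k'(\theta)\chi_k(g_k(\theta))-\Gamma_k(g_k(\theta))
=\rho_k+e^{\theta}\frac d{d\theta}\Big[e^{-\theta}\Gamma_k(g_k(\theta))\Big]$$
for almost every $\theta$. Its integral against $e^{-\theta}$ over $[0,\theta^*]$ is thus at most
$$(1-e^{-\theta^*})\rho_k+e^{-\theta^*}\Gamma_k(g_k(\theta^*))\le\rho_k+\gamma.$$
So the $k$th average rate is at most $(1+\eta)(\rho_k+\gamma)+8\eta+2c\gamma$. Since $1+\eta\le c$, the lemma follows. \done

\pf{Proof of Theorem \ref{th:upper}} The point $(R,D)$ dominates a finite convex combination of corner points. Apply Lemma~\ref{le:share} to each of them, in its own decoding order. The average of $\|\rho\|$ is at most $\|R\|$, so the average of $\delta_0$ is at most $(1+\eta)\delta$. The result follows because $\Phi_M$ is concave and nondecreasing. \done

\section{Comparison of the Bounds}
\label{sec:match}

\begin{lemma}
\label{le:asym}
For fixed $M$, we have $\Phi_M(\delta)\sim\delta\ln^{M-1}(1/\delta)/(M-1)!$ as $\delta\to0$. If $M\to\infty$ and $\ln(1/\delta_M)/\sqrt M\to x>0$, then $\Phi_M(\delta_M)\to e^{-x^2/4}$.
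\end{lemma}

\pf{Proof} The first claim is immediate for $M=1$. For $M\ge2$, the equation $e^{-\theta^*}=\delta P_{M-2}(\theta^*)$ gives $\theta^*\sim\ln(1/\delta)$, and (\ref{eq:closed}) applies.

For the second claim, we recall the classical growth rate of $P_n(\theta)$ at fixed $\theta>0$. On the one hand, $P_n(\theta)\le\sum_j(n\theta)^j/(j!)^2\le e^{2\sqrt{n\theta}}$. On the other hand, by Stirling's formula, the term with $j=\lfloor\sqrt{n\theta}\rfloor$ is at least $((n-j)\theta)^j/(j!)^2=e^{(2+o(1))\sqrt{n\theta}}$. Hence $\delta_Mh_M(\theta)$ tends to zero for $\theta<x^2/4$, and to infinity for $\theta>x^2/4$. Dominated convergence in (\ref{eq:Phi}) completes the proof. \done

\pf{Proof of Theorem \ref{th:main}} For (a), take $\delta'<\delta$ and $\delta'/\delta<\lambda<1$. Consider the problems of Theorem~\ref{th:lower} with parameter $\delta'$, and let $K=\lfloor|\X|^\lambda\rfloor$. For large $B$, we have $\min_kR_k\ge r$ and $\ln K\ge\|R\|/\delta$. Hence $\Delta_M(\delta,r)\ge\Phi_M(\delta')$, and we let $\delta'\to\delta$.

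For the upper estimates, suppose $(1+\eta)\delta\le1$, and use Theorem~\ref{th:upper} with $(1+\eta)\delta$ in place of $\delta$ and the corresponding constant $c$. If $\min_kR_k\ge r$ and $\ln K\ge\|R\|/\delta$, then its hypothesis holds provided
\begin{equation}
\eta r>2\delta(c+2).
\label{eq:cond}
\end{equation}
The resulting rates are at most $(1+\beta)R_k$, where $\beta=\eta+(8\eta+3c\gamma)/r$. Time sharing with constant auxiliary variables, with weight $\beta/(1+\beta)$, restores the rates $R$ and adds at most $\beta$ to each distortion. Thus (\ref{eq:cond}) implies
\begin{equation}
\Delta_M(\delta,r)\le\Phi_M\big((1+\eta)^2\delta/\gamma\big)+\eta+\frac{8\eta+3c\gamma}r.
\label{eq:final}
\end{equation}
For (b), set $\gamma=1$, let $r\to\infty$, and then let $\eta\to0$. For (c), fix $r$ and $\eta$, and set $\delta=e^{-x\sqrt M}$ and $\gamma=1/M$. Then $c=O(\sqrt M)$, so (\ref{eq:cond}) holds for large $M$, and $c\gamma\to0$. By Lemma~\ref{le:asym}, the right-hand side of (\ref{eq:final}) tends to $e^{-x^2/4}+\eta+8\eta/r$, and we let $\eta\to0$. The reverse inequalities follow from (a) and Lemma~\ref{le:asym}. \done

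\appendix

\section{Proof of Lemma \ref{le:hash}}
\label{sec:app}

For a finite set $\Z$, consider a Poisson process on $\Z\times[0,\infty)$ whose intensity is the product of counting measure and Lebesgue measure. A distribution $p$ on $\Z$ ranks the points $(z,t)$ with $p(z)>0$ in increasing order of $t/p(z)$. The other points have infinite rank. We use the generalized Poisson matching lemma of Li and Anantharam in the following form.

\begin{lemma}[{\cite[Sec.~VII, Lemma 3]{LA}}]
\label{le:PML}
Let $p$ and $p'$ be distributions on $\Z$, and let $j\ge1$. Let $Z$ be the first coordinate of the point of rank $j$ under $p$, and let $j'$ be the rank of that point under $p'$. Then $Z$ has law $p$, and $\E[j'|Z]\le j\,p(Z)/p'(Z)+1$.
\end{lemma}

As in Li and El Gamal \cite{LE}, we describe ranks by a Zipf distribution. We also let the encoder draw its own rank from that distribution, so that the normalizing constant cancels from the mutual information. Put $w(j)=j^{-1-\eta}/\zeta$ for $j\ge1$, where $1/\eta\le\zeta=\sum_jj^{-1-\eta}\le2/\eta$. If $\nu$ has law $w$, then $\nu$ has finite entropy, and
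\begin{equation}
\E[1/\nu]\le2\eta,\qquad\E[\nu^{\eta/2}]\le\eta(1+2/\eta)\le3.
\label{eq:zipf}
\end{equation}

\pf{Proof of Lemma \ref{le:hash}} {\em Construction.} Let $m_k=\lceil e^{\ell_k+c}\rceil$. Let $C_k$ be a Poisson process on $\Z_k\times[0,\infty)$ as above, with an independent uniform label from $[m_k]$ attached to each point. The $C_k$ are independent of each other and of the source, and $C=C_{[M]}$ serves as a time-sharing variable.

Encoder $k$ privately draws $\nu_k$ from $w$, selects the point of rank $\nu_k$ under $q_k(\cdot|X_k)$, and outputs its label $W_k$. For each value of $C$, this defines a product channel with at most $K$ output letters per encoder. Let $Z_k$ be the first coordinate of the selected point. By Lemma~\ref{le:PML}, $(X_{[M]},S,V,Z_{[M]})$ has its original law and is independent of $\nu_{[M]}$.

The decoder proceeds in the order $k=1,\dots,M$. Having formed $\hat Y_k=(S,\hat Z_{[k-1]})$, it ranks the points of $C_k$ under $p(\cdot|\hat Y_k)$, and reads $\hat Z_k$ from the first point labelled $W_k$. Here $p(\cdot|y)$ is defined arbitrarily when $y$ has probability zero. The reconstructions are $\psi_l(\hat Z_{[M]},S)$.

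\medskip\noindent{\em Distortions.} Let $\nu_k'$ be the rank of the selected point under $p(\cdot|Y_k)$. Let $\mathcal F_k$ be generated by $X_{[M]},S,V,Z_{[M]},\nu_{[M]}$ and $C_{[k-1]}$. Since the processes are independent, Lemma~\ref{le:PML} gives
\begin{equation}
\E[\nu_k'\,|\,\mathcal F_k]\le\nu_ke^{\iota_k}+1.
\label{eq:rank}
\end{equation}
Say that stage $k$ is bad if $\iota_k>\ell_k$, or if one of the $\nu_k'-1$ points that precede the selected point under $p(\cdot|Y_k)$ carries the label $W_k$. By (\ref{eq:rank}) and (\ref{eq:zipf}), the probability that stage $k$ is bad while $\iota_k\le\ell_k$ is at most
$$\E\min\{1,\nu_ke^{-c}\}\le3e^{-c\eta/2}=3\Big(\frac{\eta\delta}{4M}\Big)^4\le\frac{\eta\delta}M.$$
Let $F_k$ be the event that one of the first $k$ stages is bad, with $F_0=\emptyset$. Then $\Pr(F_k)\le\epsilon_k$, and $\hat Z_{[k]}=Z_{[k]}$ outside $F_k$. Hence the average distortions are at most $D+\epsilon_M$.

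\medskip\noindent{\em Rates.} By (\ref{eq:corner}), it is enough to bound $I_k=I(X_k;W_k|W_{[k-1]},S,C)$ by (\ref{eq:hash}). Fix $k$, and drop it from $\nu_k,\nu_k',\iota_k,\ell_k$ and $m_k$. Note that
$$I_k=H(W_k|W_{[k-1]},S,C)-H(W_k|X_k,C).$$

First consider the second entropy. Given $(X_k,C)$, the probability of the observed label is $w(\nu)$ plus the weights of the other ranks carrying the same label. Its mean over the labels is at most $w(\nu)+1/m$. So Jensen's inequality gives
\begin{equation}
-H(W_k|X_k,C)\le\E\ln w(\nu)+\E\ln\Big(1+\frac1{m\,w(\nu)}\Big)\le\E\ln w(\nu)+\eta.
\label{eq:H1}
\end{equation}
For the last step, use $\ln(1+y)\le y^a/a$ with $a=\eta/4$, together with $m^{-a}\le e^{-c\eta/4}\le\eta^2/16$, $\zeta^a\le4/3$ and $\E\nu^{(1+\eta)a}\le3$.

We bound the first entropy by a cross-entropy. Consider the following distribution on labels, which is determined by $(W_{[k-1]},S,C)$. With probability $\eta$, choose a uniform label. Otherwise, draw $j$ from $w$, and take the label of the point of rank $j$ under $p(\cdot|\hat Y_k)$. This distribution always gives $W_k$ mass at least $\eta/m$. On the event $G=F_{k-1}^c\cap\{\iota\le\ell\}$, it gives $W_k$ mass at least $(1-\eta)w(\nu')$. Combining this with (\ref{eq:H1}), and using $\ln w(\nu)\le0$ on $G^c$ and $-\ln(1-\eta)\le2\eta$, we obtain
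\begin{equation}
I_k\le3\eta+(1+\eta)\E\Big[\one_G\ln\frac{\nu'}\nu\Big]+\Pr(G^c)\Big(\ell+c+\ln\frac2\eta\Big).
\label{eq:H2}
\end{equation}
The event $G$ belongs to $\mathcal F_k$, and $\Pr(G^c)\le\epsilon_k$. By Jensen's inequality and (\ref{eq:rank}),
\begin{equation}
\E\Big[\one_G\ln\frac{\nu'}\nu\Big]\le\E\big[\one_G\ln(e^\iota+1/\nu)\big]\le\E[\one_G\iota]+\E[e^{-\iota}/\nu]\le\E[\one_G\iota]+2\eta,
\label{eq:H3}
\end{equation}
where the last step uses (\ref{eq:zipf}) and the independence of $\nu$ and $\iota$. Finally, writing $\iota^-=\max\{-\iota,0\}$, we have the pointwise inequalities
$$\one_G\iota+\one_{G^c}\ell\le\min\{\iota,\ell\}+\one_{F_{k-1}}(\ell+\iota^-),\qquad\iota^-\le\ln(1/\eta)+\eta e^{-\iota}.$$
Therefore
\begin{equation}
\E[\one_G\iota]+\Pr(G^c)\ell\le\E\min\{\iota,\ell\}+\epsilon_{k-1}\ell+\epsilon_k\ln(1/\eta)+\eta.
\label{eq:H4}
\end{equation}
Substituting (\ref{eq:H3}) and (\ref{eq:H4}) in (\ref{eq:H2}), and using $1+\eta\le3/2$, we get
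$$I_k\le(1+\eta)\big[\E\min\{\iota,\ell\}+\epsilon_{k-1}\ell\big]+8\eta+\epsilon_k\Big(c+\frac52\ln\frac2\eta\Big).$$
Since $\frac52\ln(2/\eta)\le c$, this is at most (\ref{eq:hash}). \done

\end{document}
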